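# A Decidability Dichotomy for Controller Synthesis with Memory: Universal Safety Hyperproperties over Pairwise Comparators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controller synthesis for HyperLTL is decidable when the controller only deletes transitions of a finite plant. It is undecidable when the controller may remember the history. We determine which ways of comparing executions are responsible. Fix a finite automaton, the *comparator*, that reads pairs of histories. We consider universally quantified safety policies that may test the states of the comparator freely, and may also require histories to agree on arbitrary sets of propositions. For every comparator with an idle letter, we prove that synthesis with unrestricted memory is decidable if and only if the finite structures that the comparator induces on histories are well-quasi-ordered under labeled embeddings. For comparators that test equality of fixed views, this is the absence of information forks. Decidability persists when a reachability goal is added, although the problem is then not primitive recursive. It fails for Büchi goals. The proofs use recent structure theorems for well-quasi-ordered graph classes.

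## I. Introduction

In *controller synthesis*, we are given a *plant* with controllable and uncontrollable transitions, and we must restrict the former so that a specification holds. Security specifications are typically *hyperproperties* [2], which constrain several executions at once. For example, noninterference demands that executions with the same public inputs $I$ so far have produced the same public outputs $O$:

$$\forall\pi.\forall\pi'.\ \Box\big(\mathit{same}_I(\pi,\pi')\Rightarrow \pi\equiv_O\pi'\big).$$

Bonakdarpour and Finkbeiner [1] showed that controller synthesis is decidable for the logic HyperLTL [3] and analyzed its complexity. Their controllers enable the same transitions whenever the plant is in the same state. On a tree-shaped plant this loses nothing. On a plant with loops, such as a protocol without a bound on the number of rounds, a correct controller may need memory.

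With memory, synthesis is undecidable for two universal quantifiers [4]. The main known decidable class with several universal quantifiers is the *linear fragment* [4], in which outputs depend on a chain of input sets. It derives from the theorem of Finkbeiner and Schewe [6] that distributed synthesis is decidable exactly for architectures without an *information fork*. That theorem concerns one kind of comparison between executions, namely equality of fixed views. Hyperproperties can also ask whether one bid exceeds another, whether two inputs differ in a single position, or whether two views agree under a changing access policy.

In this paper, we give an exact criterion for all pairwise finite-state comparisons that can be paused. We fix an automaton on pairs of histories, called the *comparator*. A *policy* is an invariant over any number of universally quantified traces. It may test the comparator's states in any Boolean combination. It may also *require*, but not assume, that histories agree on any sets of propositions. Every $\forall\forall$ HyperLTL formula with a safety body is a policy over some comparator.

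A comparator colors the pairs of any finite family of equally long histories. We call it *tame* if the resulting structures are well-quasi-ordered under embeddings, for every finite set of labels, and *wild* otherwise. Table I summarizes our results.

| Comparator | Safety | Safety and reachability | Safety and Büchi |
|---|---|---|---|
| Tame | decidable (Theorem 1) | decidable, not primitive recursive (Theorems 2, 6) | undecidable (Theorem 6) |
| Wild, with an idle letter | undecidable (Theorem 4) | undecidable (Theorem 4) | undecidable (Theorem 6) |

*Table I. Controller synthesis with unrestricted memory. The comparator is fixed. The plant and the policy are the input.*

- **Tame comparators.** The required equalities may concern any number of incomparable views, so the sets of histories we must handle have unbounded clique-width. We show that they are still well-quasi-ordered in a suitable order, and that an invariant need only be checked on those of bounded width.
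- **Wild comparators.** We show that every failure of well-quasi-ordering yields arbitrarily long chains of forced deductions. These chains need not be periodic, and a universal policy cannot ask for any trace to exist. We therefore build a plant in which each chain serves as a clock that forces the controller to construct a longer one.
- **Observers.** For finite-state observers, tameness means that chains of indistinguishability have bounded length. For fixed views, it means that the views are linearly ordered.

*Organization.* Section II contains the definitions and the graph-theoretic results we use. Section III gives an example, and Section IV states the problem. Sections V and VI prove the two halves of the dichotomy. Section VII treats observers and lower bounds. Sections VIII and IX discuss related work and conclude.

## II. Preliminaries

We write $[n]=\{1,\dots,n\}$.

### A. Plants and Controllers

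As in [1], a *plant* $\mathcal P=\langle S,s_{\mathit{init}},\mathfrak c,\mathfrak u,L\rangle$ has a finite set $S$ of states, an initial state, disjoint sets $\mathfrak c,\mathfrak u\subseteq S\times S$ of controllable and uncontrollable transitions, and a labeling $L:S\to2^{\mathsf{AP}}$. Every state has a successor.

An *option* at $s$ is a nonempty set of successors of $s$ that includes all uncontrollable ones. A *controller* assigns to each finite path from $s_{\mathit{init}}$ an option at its last state. Its *traces* are the label sequences of the infinite paths that follow these options. We place no bound on its memory.

### B. Comparators and Policies

**Definition 1.** A *comparator* is a complete deterministic finite automaton $\mathcal A=\langle Q,q_0,\delta\rangle$ over $\Sigma\times\Sigma$, where $\Sigma=2^{\mathsf{AP}_0}$. A letter $\bot\in\Sigma$ is *idle* if $\delta(q,(\bot,\bot))=q$ for all $q$.

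Plants may use any finite set $\mathsf{AP}\supseteq\mathsf{AP}_0$. At position $t$, we interpret three kinds of atoms:

- $a_\pi$ says that proposition $a$ holds on trace $\pi$ at position $t$.
- $q(\pi,\pi')$ says that $\mathcal A$ is in state $q$ after reading positions $0,\dots,t$ of $\pi$ and $\pi'$, restricted to $\mathsf{AP}_0$.
- $\pi\equiv_Z\pi'$, for $Z\subseteq\mathsf{AP}$, says that $\pi$ and $\pi'$ agree on $Z$ at positions $0,\dots,t$.

**Definition 2.** A *policy over $\mathcal A$* is a formula $\forall\pi_1\cdots\forall\pi_k.\,\Box\psi$, where $\psi$ is a Boolean combination of atoms in which the atoms $\equiv_Z$ occur only positively. A set of traces satisfies it if $\psi$ holds at all positions for all $k$-tuples of traces.

Policies are closed under conjunction. A universal HyperLTL formula has the same quantifier prefix, followed by an LTL formula over the atoms $a_\pi$. If $\mathcal A$ is counter-free, then $\Box\psi$ is first-order definable, so every policy is equivalent to such a formula. Conversely, a $\forall\forall$ formula with a safety body is a policy over the automaton for its bad prefixes.

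### C. Well-Quasi-Orders and Width

A quasi-order is a *well-quasi-order* (wqo) if every infinite sequence $x_1,x_2,\dots$ has $i<j$ with $x_i\le x_j$. A class of finite structures is *$\Lambda$-wqo* if its members, with elements labeled from $\Lambda$, are wqo under induced embeddings that map each label to a greater or equal one. Finite label sets are ordered by equality, and *2-wqo* refers to two labels. A class is *orderable* if its members can be given linear orders so that the resulting class is $\Lambda$-wqo for every wqo $\Lambda$. It is *hereditary* if it is closed under induced substructures.

Consider a structure with unary and binary relations, and a set $Y$ of its elements. For $x,x'\in Y$, write $x\approx_Yx'$ if they have the same relations, in both directions, to every element outside $Y$. The structure has *width* at most $w$ if its elements are the leaves of a rooted binary tree such that $\approx_Y$ has at most $w$ classes for the leaf set $Y$ of every subtree. The width of a graph is at most its clique-width. Structures of width at most $w$ are interpretable in labeled trees. Hence, given $w$ and a monadic second-order (MSO) sentence, one can decide whether all of them satisfy it [10].

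For disjoint vertex sets $Y,Y'$ of a graph, $\mathrm{rk}(Y,Y')$ is the rank over $\mathbb F_2$ of their adjacency matrix. An *$(m,r)$-pattern* [7, Definition 3.1] is a graph on $[m]\times[r]$ with the following properties:

- Each layer $[m]\times\{j\}$ is a clique or an independent set.
- Two nonconsecutive layers are fully adjacent or fully nonadjacent.
- For each $j<r$ there is ${\bowtie}\in\{=,\ne,<,\le,>,\ge\}$ such that $(i,j)$ and $(i',j+1)$ are adjacent iff $i\bowtie i'$.

We use four known results about a hereditary class $\mathcal G$ of finite graphs.

**Fact 1** ([7, Theorem 1.3] and [8, Theorem 5]). If $\mathcal G$ is 2-wqo, then it has bounded clique-width and is orderable.

**Fact 2** ([8, Theorem 6]). Suppose $\mathcal G$ has bounded clique-width and is not 2-wqo. Then there are a finite label set and an existential formula $\theta(x,y)$ such that, for every $\ell$, some labeled member of $\mathcal G$ has distinct vertices $p_1,\dots,p_\ell$ with $\theta(p_i,p_j)$ iff $|i-j|=1$.

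**Fact 3** ([7, Lemma 5.1]). Suppose that, for some pair of dimensions, $\mathcal G$ contains no pattern. Then there are $k\in\mathbb N$ and a function $f$ with the following property. For every $G\in\mathcal G$ and every set $W$ of at least $f(m)$ vertices, there is a partition $P_1,\dots,P_m$ of $V(G)$ into parts that all meet $W$, such that $\mathrm{rk}\big(\bigcup_{i<\alpha}P_i,\bigcup_{i>\alpha}P_i\big)\le k$ for all $\alpha$.

**Fact 4** ([9, Theorem 5.2 and Proposition 6.3]). If $\mathcal G$ has unbounded clique-width, then its graphs contain arbitrarily large *well-linked* sets $W$. This means that $\mathrm{rk}(Y,V(G)\setminus Y)\ge\min(|W\cap Y|,|W\setminus Y|)$ for all $Y\subseteq V(G)$.

## III. Motivating Example

Consider a trusted third party that relays a message of unbounded length, carried by propositions $M$. It receives public inputs $I$, writes a sealed record $R$, and is watched by two auditors with incomparable views $V_1$ and $V_2$. In addition to noninterference, we want *accountability*: once a session is closed, the public inputs and the record determine the message.

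$$\forall\pi.\forall\pi'.\ \Box\big(\mathit{same}_{I\cup R}(\pi,\pi')\wedge \mathit{closed}_\pi\wedge \mathit{closed}_{\pi'}\Rightarrow\pi\equiv_M\pi'\big)$$

We also want *bounded leakage*: given the public inputs, each auditor $j$ can see at most $c$ different behaviors.

$$\forall\pi_0\cdots\forall\pi_c.\ \Box\Big(\bigwedge_i \mathit{same}_I(\pi_0,\pi_i)\Rightarrow\bigvee_{i<i'}\pi_i\equiv_{V_j}\pi_{i'}\Big)$$

Finally, every session must eventually be closed.

Accountability and bounded leakage do not have the form of the dependency constraints in the linear fragment. They are, however, policies over the comparator that tracks agreement on $I$ and on $I\cup R$. This comparator is tame (Corollary 2). By Theorem 2, we can decide for any plant whether such a trusted party exists.

For a comparison other than equality, consider an auction in which bids arrive in binary, most significant bit first. Monotonicity requires that a winning bidder still wins with a higher bid when the other bids are unchanged. A comparator with four states records whether the other bids have differed and, if not, whether the bidder's bid is so far smaller, equal, or larger. The structures it induces are disjoint unions of linear preorders. It is therefore tame, by repeated application of Higman's lemma.

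## IV. Problem Statement

Fix a comparator $\mathcal A$. The problem $\mathsf{CS}[\mathcal A,\mathsf{safety}]$ is the following:

> Given a plant $\mathcal P$ and a policy $\varphi$ over $\mathcal A$, is there a controller whose traces satisfy $\varphi$?

In $\mathsf{CS}[\mathcal A,\mathsf{reach}]$, every trace must also satisfy $\Diamond\mathit{goal}$, for a designated proposition $\mathit{goal}$. In $\mathsf{CS}[\mathcal A,\text{Büchi}]$, it must instead satisfy $\Box\Diamond\mathit{goal}$.

**Definition 3.** A *snapshot* is a finite set $X$ of *tokens* with a map $\gamma:X\times X\to Q$, for which there are words $u_x\in\Sigma^*$ of equal length such that $\gamma(x,y)$ is the state reached by $\mathcal A$ on $(u_x,u_y)$. The words need not be distinct. The comparator is *tame* if its snapshots are $\Lambda$-wqo for every finite $\Lambda$, and *wild* otherwise.

## V. Decidability of Controller Synthesis for Tame Comparators

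### A. Snapshots as Graphs

Let $T=\{\mathit{hub},\mathit{out}\}\cup Q$ be a set of *sorts*. The graph $G(X,\gamma)$ has vertex set $X\times T$. It joins $(x,\mathit{hub})$ to the other vertices of token $x$, and it joins $(x,\mathit{out})$ to $(y,\gamma(x,y))$ for all $x,y$. Let $\mathcal G_{\mathcal A}$ be the class of induced subgraphs of the graphs of snapshots.

**Lemma 1.** *$\mathcal A$ is tame iff $\mathcal G_{\mathcal A}$ is 2-wqo. In that case, the snapshots are orderable and have bounded width.*

*Proof.* Suppose $\mathcal A$ is tame. Encode a labeled induced subgraph of $G(X,\gamma)$ by recording, in the label of each token, which of its vertices are present and how they are labeled. Embeddings of the labeled snapshots induce embeddings of the graphs. So $\mathcal G_{\mathcal A}$ is 2-wqo.

Conversely, suppose $\mathcal G_{\mathcal A}$ is 2-wqo, so that Fact 1 applies. Order the tokens as their hubs are ordered. Label the vertices by their sorts, and copy the label of each token to its hub. A hub has exactly one neighbor of each other sort, so an embedding of the graphs induces an embedding of the snapshots. Thus the snapshots are orderable, and $\mathcal A$ is tame.

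For the width, take a tree witnessing width $w_0$ for $G(X,\gamma)$ and restrict it to the hubs. Let $Y$ be the leaf set of a subtree of the original tree. Call a token *split* if it has vertices both inside and outside $Y$. Then one of its hub edges crosses the cut. For a fixed sort and direction of crossing, the inner endpoints of these edges are pairwise inequivalent under $\approx_Y$. Hence at most $2|T|w_0$ tokens are split. The relations of an unsplit inner token to the unsplit outer tokens are determined by the $\approx_Y$-classes of its vertices. Its relations to the split tokens take boundedly many values. ∎

### B. Configurations

Fix a plant and a policy $\forall\bar\pi.\,\Box\psi$ whose equality atoms use the sets $Z_1,\dots,Z_d$. A *configuration* $C=(X,\gamma,\sigma,\sim_1,\dots,\sim_d)$ consists of a finite set $X$, maps $\gamma:X^2\to Q$ and $\sigma:X\to S$, and equivalence relations $\sim_r$ on $X$. It is *real* if $(X,\gamma)$ is a snapshot. It is *safe* if all tuples of tokens satisfy $\psi$, where the atoms are read off from $L\circ\sigma$, $\gamma$, and the $\sim_r$.

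A *successor* of $C$ is obtained by choosing an option $O_x$ at $\sigma(x)$ for each $x$. Its tokens are the pairs $(x,s)$ with $s\in O_x$, and

$$\sigma(x,s)=s,\qquad \gamma\big((x,s),(y,s')\big)=\delta\big(\gamma(x,y),(L(s)\cap\mathsf{AP}_0,\,L(s')\cap\mathsf{AP}_0)\big),$$

$$(x,s)\sim_r(y,s')\iff x\sim_ry\ \text{ and }\ L(s)\cap Z_r=L(s')\cap Z_r.$$

Let $C_0$ be the one-token configuration that describes the path $s_{\mathit{init}}$. Controllers correspond to infinite sequences of successors from $C_0$: the tokens at time $t$ are the allowed paths with $t$ transitions. All these configurations are real. The controller satisfies the policy iff they are all safe.

A *map* from $C$ to $C'$ is an injection $e$ of tokens that preserves $\gamma$ and $\sigma$. A *clash* of $e$ is a triple $(r,x,y)$ with $x\not\sim_ry$ and $e(x)\sim_re(y)$. Write $C\sqsubseteq C'$ if there is a map without clashes. Thus a configuration grows when tokens are added or equivalence classes are split.

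**Lemma 2.** *Let $C\sqsubseteq C'$. If $C'$ is real, so is $C$. If $C'$ is safe, so is $C$. For every successor $D'$ of $C'$, there is a successor $D\sqsubseteq D'$ of $C$.*

*Proof.* Snapshots are hereditary, and $\psi$ is positive in the equality atoms. For the last claim, let $x$ copy the option of $e(x)$, and map $(x,s)$ to $(e(x),s)$. ∎

Call a configuration *almost real* if deleting some token makes it real. Nonempty real configurations are almost real. The next proof is the leading-monomial argument behind equivariant versions of Hilbert's basis theorem [11], [12].

**Lemma 3.** *If $\mathcal A$ is tame, then $\sqsubseteq$ is a wqo on almost real configurations.*

*Proof.* The underlying structures $(X,\gamma)$ are orderable. To see this, put the exceptional token $z$ first, and order the others by Lemma 1. In a labeled sequence, add $\gamma(x,z)$ and $\gamma(z,x)$ to the label of every other token $x$. Then pass to a subsequence in which $\gamma(z,z)$ is constant and the labels of $z$ are nondecreasing.

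Suppose that $C_1,C_2,\dots$ has no $m<n$ with $C_m\sqsubseteq C_n$. Let $X_n$ be the token set of $C_n$. Choose $v_n\in\mathbb Q^{X_n\times[d]}$ such that $v_n(x,r)=v_n(y,r)$ iff $x\sim_ry$. Let $R_n$ be the ring of rational polynomials in variables $\xi_{x,r}$, for $(x,r)\in X_n\times[d]$. Maps act on polynomials by renaming variables.

Call $g\in R_m$ an *$m$-separator* if $g(v_m)\ne0$ and $(eg)(v_n)=0$ for all $n>m$ and all maps $e:C_m\to C_n$. Every such map has a clash, so

$$\prod_{(r,x,y)\,:\ x\not\sim_ry}(\xi_{x,r}-\xi_{y,r})$$

is an $m$-separator. Order the variables by token and then by $r$, and order the monomials lexicographically. Let $g_m$ be a monic $m$-separator with the least possible leading monomial.

Label each $x\in X_m$ by $\sigma(x)$ and by the exponents of $\xi_{x,1},\dots,\xi_{x,d}$ in that monomial. These labels lie in the wqo $S\times\mathbb N^d$. By orderability, there are $m<n$, an order-preserving map $e:C_m\to C_n$, and a monomial $\mu$ such that $\mu\cdot eg_m$ and $g_n$ have the same leading monomial.

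Put $g=g_n-\mu\cdot eg_m$. Then $g(v_n)=g_n(v_n)\ne0$. For $p>n$ and every map $e':C_n\to C_p$, we have $(e'g)(v_p)=0$, because $e'e$ is also a map. So $g$ is an $n$-separator with a smaller leading monomial than $g_n$, a contradiction. ∎

### C. Safety

For a finite set $F$ of configurations, let $\mathrm{Av}(F)$ be the set of all $C$ such that no $f\in F$ satisfies $f\sqsubseteq C$. Such sets will serve as invariants. We cannot check them directly with MSO, since the relations $\sim_r$ can form arbitrary grids.

Call $C\in\mathrm{Av}(F)$ *finest* if splitting any class of any $\sim_r$ in two gives a configuration outside $\mathrm{Av}(F)$. The following lemma is in the spirit of the finite-kernel theorem for intersecting families [13].

**Lemma 4.** *From $F$ and $w$, one can compute $w'$ such that every finest $C\in\mathrm{Av}(F)$ whose underlying $(X,\gamma)$ has width at most $w$ has itself width at most $w'$.*

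*Proof.* Let the members of $F$ have at most $k$ tokens. Fix a tree witnessing width $w$ for $(X,\gamma)$, and the leaf set $Y$ of a subtree. Here $\approx_Y$ refers to $\gamma$ only. A *crossing* is a pair $(r,K)$, where $K$ is a $\sim_r$-class that meets both $Y$ and its complement. If there are at most $h$ crossings at every subtree, the same tree witnesses width $w(h+1)^d$ for $C$. It therefore suffices to bound their number.

Let $(r,K)$ be a crossing. Splitting $K$ along $Y$ leaves $\mathrm{Av}(F)$. So there are $f\in F$ and a map $e:f\to C$ all of whose clashes have the form $(r,x,y)$, with $e(x),e(y)\in K$ on opposite sides of $Y$. The *type* of the crossing consists of $f$, the set $e^{-1}(Y)$, and the $\approx_Y$-class of $e(x)$ for each $x\in e^{-1}(Y)$. There are at most $|F|(w+1)^k$ types.

Let $e_1,e_2,\dots$ be the maps of distinct crossings of one type. For $i<j$, let $e_{ij}$ agree with $e_i$ on the tokens sent into $Y$, and with $e_j$ on the others. Since the types agree, $e_{ij}$ is a map. Since $C\in\mathrm{Av}(F)$, it has a clash $(r,x,y)$. This clash cannot lie within one side, so we may take $x$ to be sent into $Y$ and $y$ outside. Color $\{i,j\}$ with $(r,x,y)$. At most $dk^2$ colors occur.

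Suppose four indices, say $1<2<3<4$, form a monochromatic set of color $(r,x,y)$. Then

$$e_2(y)\sim_re_1(x)\sim_re_3(y)\sim_re_2(x)\sim_re_4(y)\sim_re_3(x).$$

Thus $e_2$ and $e_3$ both have a clash in the same $\sim_r$-class, although they belong to different crossings. This is impossible. Ramsey's theorem now gives a computable bound on the number of crossings of each type. ∎

**Theorem 1.** *If $\mathcal A$ is tame, then $\mathsf{CS}[\mathcal A,\mathsf{safety}]$ is decidable. Every positive instance has a computable controller.*

*Proof.* Let $w$ bound the width of snapshots. This constant depends only on $\mathcal A$ and is built into the algorithm. Let $\mathit{Win}$ be the set of real configurations that start an infinite sequence of safe successors. We decide membership in $\mathit{Win}$ for any given real configuration. By König's lemma, nonmembership is semidecidable. It remains to semidecide membership.

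Call $F$ a *certificate* if every $C\in\mathrm{Av}(F)$ of width at most $w'$ is safe and has a successor in $\mathrm{Av}(F)$, where $w'$ comes from Lemma 4. This property is decidable, because it asserts an MSO sentence on structures of bounded width. Indeed, safety and membership in $\mathrm{Av}(F)$ are first-order properties. A choice of options is given by set variables. The tokens of the successor are then pairs $(x,s)$ with $s$ in the fixed finite set $S$, and its relations have quantifier-free definitions.

*Soundness.* Let $F$ be a certificate, and let $C\in\mathrm{Av}(F)$ be real. Split classes for as long as possible within $\mathrm{Av}(F)$, to obtain a finest $C'\sqsupseteq C$. By Lemma 4, $C'$ has width at most $w'$. So it is safe and has a successor in $\mathrm{Av}(F)$. By Lemma 2, the same holds for $C$, and its successor is again real. Repeating this step shows $C\in\mathit{Win}$ and computes a controller.

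*Completeness.* By Lemma 2, $\mathit{Win}$ is downward closed. It contains the empty configuration. Every configuration has finitely many others below it, up to isomorphism. Hence $\mathit{Win}=\mathrm{Av}(F)$, where $F$ consists of the minimal configurations outside $\mathit{Win}$. Deleting a token from a member of $F$ gives a member of $\mathit{Win}$, so the members of $F$ are almost real. They form an antichain, which is finite by Lemma 3. This $F$ is a certificate.

We therefore semidecide $C\in\mathit{Win}$ by searching for a certificate $F$ with $C\in\mathrm{Av}(F)$. ∎

### D. Reachability Goals

**Theorem 2.** *If $\mathcal A$ is tame, then $\mathsf{CS}[\mathcal A,\mathsf{reach}]$ is decidable. Every positive instance has a computable controller.*

*Proof.* Add to the plant a bit that records whether $\mathit{goal}$ has occurred. Call a configuration *final* if it lies in $\mathit{Win}$ and all its tokens have this bit set. The final configurations are downward closed, and finality is decidable for real configurations. By König's lemma, a controller exists iff some finite sequence of safe successors $C_0,\dots,C_n$ ends in a final configuration.

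A shortest such sequence has no $i<j$ with $C_i\sqsubseteq C_j$. Otherwise, Lemma 2 would let $C_i$ imitate the continuation from $C_j$. The sequences without such a pair form a finitely branching tree, which is finite by Lemma 3. We search this tree, and continue from a final configuration as in Theorem 1. ∎

## VI. Undecidability of Controller Synthesis for Wild Comparators

### A. Cascades

Let $\eta(x,x',y)$ be an existential formula over labeled graphs, and let $b\in\{1,2\}$. A *cascade* of length $\ell$ is a sequence $X_1,\dots,X_\ell$ of vertex sets, each of size exactly $b$, such that for $j<\ell$

$$X_{j+1}=\{\,y\notin X_1\cup\dots\cup X_j \mid \eta(x,x',y)\text{ for some }x,x'\in X_j\,\}.$$

**Theorem 3.** *Let $\mathcal G$ be a hereditary graph class that is not 2-wqo. Then there are a finite label set, $\eta$, $b$, and $d_0$ such that, for every $\ell$, some labeled member of $\mathcal G$ with at most $d_0\ell$ vertices has a cascade of length $\ell$.*

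*Proof.* We write $E$ for adjacency and distinguish three cases.

*Case 1: $\mathcal G$ contains patterns of all dimensions.* As in [7, Lemma 3.3], we use the fact that only neighboring layers can tell two vertices of a layer apart. In a $(2\ell,\ell)$-pattern, choose rows $s_j<t_j$, starting with $s_1=1$ and $t_1=2\ell$. If layers $j$ and $j+1$ are linked by $=$ or $\ne$, keep both rows. Otherwise, set $s_{j+1}=s_j+1$ and $t_{j+1}=t_j-1$. Put $X_j=\{(s_j,j),(t_j,j)\}$ and delete all other vertices. Each vertex of $X_{j+1}$ has exactly one neighbor in $X_j$. Each vertex of a later set has zero or two. So we take $b=2$ and $\eta=E(x,y)\wedge\neg E(x',y)$.

*Case 2: $\mathcal G$ has bounded clique-width.* Apply Fact 2. Mark the vertices $p_j$, and keep only these vertices and the witnesses for the formulas $\theta(p_j,p_{j+1})$. Deleting vertices cannot make an existential formula true. So we take $X_j=\{p_j\}$ and $\eta=\mathit{marked}(y)\wedge\theta(x,y)$.

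*Case 3: neither holds.* Then Facts 3 and 4 apply. Let $K=2^k$, with $k$ from Fact 3, and let $n=2\ell+2K+1$. For a sufficiently large $m$, take a well-linked set $W$ and a partition $P_1,\dots,P_m$ as in Fact 3. Write $L_\alpha=\bigcup_{i<\alpha}P_i$ and $R_\alpha=\bigcup_{i>\alpha}P_i$.

The vertices of $L_\alpha$ have at most $K$ different neighborhoods in $R_\alpha$. Number these by $\kappa_\alpha:L_\alpha\to[K]$. For $\alpha<\beta$ we have $R_\beta\subseteq R_\alpha$. Hence there is $g_{\alpha\beta}:[K]\to[K]$ with $\kappa_\beta=g_{\alpha\beta}\circ\kappa_\alpha$ on $L_\alpha$. By Ramsey's theorem, there are $\alpha_1<\dots<\alpha_n$ such that all $g_{\alpha_i\alpha_j}$ equal one function $g$.

Define the *height* of $u\in P_\beta$ as the number of $i$ with $\alpha_i\le\beta$. Every height from $1$ to $n$ occurs in $W$. For $u$ of height $i<n$ and $v$ of height $j\ge2$, set

$$\lambda(u)=g(\kappa_{\alpha_{i+1}}(u)),\qquad \mu(v)=\{\kappa_{\alpha_{j-1}}(u')\mid u'\in L_{\alpha_{j-1}},\ E(u',v)\}.$$

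Choose the remaining values of $\lambda$ and $\mu$ arbitrarily. If $j\ge i+3$, then $\lambda(u)=\kappa_{\alpha_{j-1}}(u)$, and therefore

$$E(u,v)\iff\lambda(u)\in\mu(v).\tag{1}$$

Draw an arc from $u$ to $v\ne u$ whenever (1) fails. An arc raises the height by at most two.

Let $Y$ be the set of vertices reachable, by zero or more arcs, from those of height at most $K+1$. No arc leaves $Y$. So the neighbors of $u\in Y$ outside $Y$ depend only on $\lambda(u)$, and $\mathrm{rk}(Y,V(G)\setminus Y)\le K$. Since $|W\cap Y|>K$, well-linkedness gives $|W\setminus Y|\le K$. Hence $Y$ contains a vertex of height at least $n-K$.

Take a shortest directed path $p_1,p_2,\dots$ from height at most $K+1$ to height at least $n-K$. It has at least $\ell$ arcs and no forward shortcuts. Keep only $p_1,\dots,p_\ell$, with labels $(\lambda,\mu)$. Then $X_j=\{p_j\}$ is a cascade for the formula saying that (1) fails for $(x,y)$. The label set depends only on $K$. ∎

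### B. Clocks

Let $\mathcal A$ be wild. By Lemma 1, Theorem 3 applies to $\mathcal G_{\mathcal A}$. We label deleted vertices as *absent* and relativize $\eta$ to the others, so that cascades lie in the full graphs $G(X,\gamma)$. Put $D=d_0|T|$.

**Definition 4.** An *$N$-clock* is a snapshot on $[N]\times[D]$ with a labeling of its graph, a cascade $X_1,\dots,X_\ell$, and indices $j_1<\dots<j_N=\ell$, such that $X_{j_i}$ contains a vertex $f_i$ of token $(i,1)$. Further labels mark exactly the vertices of $X_1$ as *start*, those of the sets $X_{j_i}$ as *stop*, those of $X_\ell$ as *last*, and the vertices $f_i$ as *key*.

**Lemma 5.** *For every $N\ge1$ there is an $N$-clock, and it is realized by words of length at most $|Q|^{(DN)^2}$.*

*Proof.* Take a cascade of length $|T|N$ and choose one vertex from each of its sets. These vertices are distinct, so $N$ of them belong to distinct tokens. Make these the keys, and end the cascade at the last one. At most $DN$ tokens have a vertex that is not absent. Delete the other tokens, pad with duplicates whose vertices are all absent, and rename.

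Now read realizing words one position at a time. If the matrix of comparator states repeats, the positions in between can be deleted from all the words. ∎

### C. The Reduction

**Theorem 4.** *If $\mathcal A$ is wild and has an idle letter, then $\mathsf{CS}[\mathcal A,\mathsf{safety}]$ and $\mathsf{CS}[\mathcal A,\mathsf{reach}]$ are undecidable.*

*Proof.* The first problem is a special case of the second. Given a deterministic Turing machine $M$, we construct a plant and a policy that admit a controller iff $M$ does not halt on the empty input.

**Plant.** We describe the plant as a finite-state program run by every token. A state has a *control* part and a *local* part, both visible through fresh propositions. Controllable and uncontrollable steps alternate. In a controllable step, a token chooses its next control state and its local marks. In an uncontrollable step, it continues or *forks* into several tokens. A token can *veto* by entering a state labeled $\mathit{bad}$.

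The policy will forbid vetoes and force all tokens to share the same control state. The control can therefore read the local state of a marked token: it guesses the value, and the token vetoes a wrong guess. This is reliable only when a marked token exists, which is what the construction must ensure. Unless stated otherwise, every token emits $\bot$ on $\mathsf{AP}_0$.

*Cells.* We use two propositions $n_1,n_2$. Initially there is one token, a *cell* with two unnamed coordinates. In an *extension*, each cell forks into one copy for each subset of its unnamed coordinates. For every coordinate $r$ in the subset, the copy shows $n_r$ for one step. If this happens in the $i$th extension, we say that coordinate $r$ has *name* $i$.

After $N$ extensions, there is exactly one cell for each pair in $([N]\cup\{\infty\})^2$, where $\infty$ means unnamed. Two tokens satisfy $\equiv_{\{n_r\}}$ iff their $r$th names agree. A cell remembers which coordinates are unnamed, whether it is a diagonal cell $(i,i)$ with $i<\infty$, and whether it is the newest diagonal cell.

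*Workers.* The program runs in stages $N=1,2,\dots$. At the start of stage $N$, there have been $N$ extensions. There are also tokens $(i,s)\in[N]\times[D]$, the *old workers*, which form an $N$-clock. Worker $(i,s)$ has names $(i,i)$. Its local state holds $s$ and the labels and marks of its $|T|$ vertices. A fixed initial sequence of steps sets this up for $N=1$.

The stage begins with an extension. Then every diagonal cell $(i,i)$ forks off $D$ *new workers* $(i,1),\dots,(i,D)$, which inherit its names.

*Pointers.* There are two pointers. Each has its own marks *front* and *visited* on the vertices of old workers. A reset puts both marks on exactly the start vertices. In a *pointer step*, tokens choose vertices to mark as *next*. These then replace the front and become visited.

The pointer steps until the front is labeled *stop*, which the control reads as described above. The token with the key vertex in the front then *holds* the pointer. Advancing the pointer means stepping to the following stop. If the front is labeled *last*, advancing instead passes the pointer to the newest diagonal cell.

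*Sweeps.* In a *sweep*, the two pointers run through their positions in two nested loops. At each pair of positions, new workers and cells with two finite names may declare themselves *selected*, each at most once per sweep. At the end, any such token that was never selected vetoes. The control reads and rewrites a tape symbol in the selected cell. It may also write letters and labels to the selected workers.

If the cells $(i,j)\in[N+1]^2$ are selected one by one in lexicographic order, a sweep runs a finite-state transducer over a tape of length $(N+1)^2$ whose row boundaries are visible. Repeated sweeps then simulate any fixed nondeterministic Turing machine that uses $O(N^2)$ space.

*Stage $N$.* Using sweeps, the program does the following.

1. Simulate $M$ for $N$ steps, and veto if it halts.
2. Guess at most $|Q|^{(D(N+1))^2}$ columns, each consisting of one letter per new worker. Write each column to the new workers, which emit their letters simultaneously in one step. Maintain on the tape the matrix of comparator states of the new workers.
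3. Guess labels and write them to the new workers. Check, using the stored matrix, that they form an $(N+1)$-clock, and veto otherwise.
4. Retire the old workers, which from now on only follow the control. The new workers become old.

The column counter, the matrix, and the check fit in space $O(N^2)$. Every branch of this computation terminates.

**Policy.** The policy is the conjunction of four invariants.

- (P1) No token is $\mathit{bad}$, and all tokens have the same control state.
- (P2) In a pointer step, if $x,x'$ are front vertices, $y$ is unvisited, and $\eta(x,x',y)$ holds in the graph of the old workers, then $y$ is marked *next*.
- (P3) In a pointer step, at most $b$ vertices are marked *next*.
- (P4) If $\pi$ is selected and $\pi'$ holds pointer $r\in\{1,2\}$, then $\pi\equiv_{\{n_r\}}\pi'$.

We check that this is a policy over $\mathcal A$. Two old workers are identical iff they have the same index $s$ and satisfy $\equiv_{\{n_1\}}$. Condition (P3) says that among any $b+1$ marked vertices two are identical, so it uses equality positively.

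In (P2), the existential quantifiers of $\eta$ occur in a premise and become universal. Split the premise into finitely many cases, according to the sorts of the vertices and to which of them belong to the same token. In each case, use one trace variable per token. The premise then says that these tokens are distinct old workers, and otherwise refers only to local states and comparator states. Distinctness in a premise is a positive occurrence of equality.

We now show that a controller exists iff $M$ does not halt.

(⇒) Suppose a controller satisfies the policy. Since the policy is universal, we may assume that the controller enables exactly one transition in every controllable step. We show by induction that every stage $N$ is reached, with the old workers forming an $N$-clock.

During the stage, the old workers emit only $\bot$, so their snapshot does not change. Suppose a pointer has front $X_j$, with $j<\ell$, and visited set $X_1\cup\dots\cup X_j$. By (P2), all $b$ vertices of $X_{j+1}$ are marked *next*. By (P3), no others are. The front is therefore never empty, and its labels are read correctly. It follows that the pointer is held in turn by tokens named $(1,1),\dots,(N+1,N+1)$. In particular, every sweep ends after finitely many steps, whatever is selected.

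By (P4), a token named $(i,j)$ can be selected only when the pointers are at positions $i$ and $j$. Since it does not veto at the end of the sweep, it is selected exactly then. All sweeps are thus faithful, and so is the computation of the stage.

Apart from the guessed columns, the new workers and their ancestors emit only $\bot$. Their snapshot is therefore the stored matrix. As there is no veto, they form an $(N+1)$-clock, and $M$ does not halt within $N$ steps. This holds for every $N$, so $M$ does not halt.

(⇐) Suppose $M$ does not halt. The controller follows the cascades, selects the intended tokens, and reads all values correctly. In stage $N$, it guesses an $(N+1)$-clock from Lemma 5. Conditions (P1)–(P4) then hold forever. ∎

Theorems 1, 2, and 4 give the dichotomy.

**Corollary 1.** *For a comparator $\mathcal A$ with an idle letter, the following are equivalent: $\mathcal A$ is tame; $\mathsf{CS}[\mathcal A,\mathsf{safety}]$ is decidable; $\mathsf{CS}[\mathcal A,\mathsf{reach}]$ is decidable.*

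## VII. Observers and Lower Bounds

### A. Finite-State Observers

An *observer* is a letter-to-letter Mealy machine over $\Sigma$. The comparator of observers $O_1,\dots,O_m$ records their states on both histories and, for each $i$, whether the outputs of $O_i$ have agreed so far. A *view* of a word $u$ is a pair $(i,O_i(u))$.

A *zigzag* of length $\ell$ consists of equally long words $u_0,\dots,u_\ell$ and indices $i_1,\dots,i_\ell$, such that $O_{i_t}(u_{t-1})=O_{i_t}(u_t)$ for all $t$, and the $\ell$ views $(i_t,O_{i_t}(u_t))$ are distinct.

**Theorem 5.** *The comparator of a finite family of observers is tame iff its zigzags have bounded length.*

*Proof.* (⇒) Turn a zigzag into a snapshot on $\{0,\dots,\ell\}$. Label token $t$ by $(i_t,i_{t+1})$, using a special symbol for $i_0$ and $i_{\ell+1}$. Token $t+1$ is the only token that has first label $i_{t+1}$ and shares that observer's view with token $t$. An embedding between two such snapshots therefore maps $t$ to $t$, by induction. It also maps the last token to the last token. Zigzags of different lengths thus form an antichain.

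(⇐) We follow the argument for graphs without long paths [16]. Given a snapshot with realizing words, join two views if some token has both. Paths in this graph give zigzags, so a depth-first search forest has bounded depth. The views of a token form a clique and hence lie on one branch. Attach the token as a leaf below the deepest of them. Add to its label the depths of its views and the states of the observers.

Two tokens share their $i$th view iff these views have the same depth and the tokens have the same ancestor at that depth. So injective embeddings of these forests that preserve roots, parents, and labels induce embeddings of snapshots. Labeled forests of bounded depth are wqo under such embeddings, by repeated application of Higman's lemma. ∎

**Corollary 2.** *Let $\mathcal A$ track agreement on fixed sets $I_1,\dots,I_m$ of propositions. Then $\mathcal A$ is tame, and its safety and reachability problems are decidable, iff these sets are linearly ordered by inclusion.*

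*Proof.* Every letter is idle, so Corollary 1 applies. For a chain, snapshots consist of nested equivalence relations, which are forests of bounded depth. Otherwise, take $a\in I_i\setminus I_j$ and $a'\in I_j\setminus I_i$. In a sufficiently long word, alternately replace the $a$-track and the $a'$-track by one not used before. This gives arbitrarily long zigzags. ∎

For general comparators, no effective test can replace our criterion.

**Corollary 3.** *It is undecidable whether a given comparator is tame.*

*Proof.* It is undecidable whether the permutation $g$ of finite words defined by an invertible Mealy machine has finite order [17]. Let the first letter of a history encode a bit, and let the rest encode a word $u$. Both observers hide the bit. Observer $O_1$ outputs $u$, and $O_2$ outputs $u$ or $g(u)$ according to the bit. The view $(1,u)$ then shares a history with exactly the views $(2,u)$ and $(2,g(u))$. Zigzags are bounded iff the orbits of $g$ are bounded, that is, iff $g$ has finite order. ∎

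### B. Lower Bounds for All Comparators

**Theorem 6.** *For every $\mathcal A$, the problem $\mathsf{CS}[\mathcal A,\mathsf{reach}]$ is not primitive recursive, and $\mathsf{CS}[\mathcal A,\text{Büchi}]$ is undecidable. Both statements hold for policies with two quantifiers.*

*Proof.* An *incrementing counter automaton* has increments, decrements, and zero tests, and its counters may increase spontaneously. Its nonemptiness problem is not primitive recursive on finite words, and is undecidable under Büchi acceptance [15, Theorem 2.9].

We use a common control and vetoes as in Theorem 4. The control chooses the transitions of the automaton. On an increment, a permanent leader token forks off a token for that counter, which shows a proposition $n$ only at its birth. On a zero test, the tokens of the counter veto. On a decrement, they may retire. The policy requires that simultaneously retiring tokens satisfy $\equiv_{\{n\}}$, so at most one retires.

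A decrement in which no token retires is a spontaneous increase followed by a decrement. So every controller yields a run. Conversely, the transitions of any run can be followed by retiring a token at each decrement whenever one exists. The token counts then never exceed the counter values, so all zero tests succeed.

For Büchi acceptance, we label the accepting locations with $\mathit{goal}$. For finite words, we allow a move from these locations to a sink labeled $\mathit{goal}$. ∎

## VIII. Related Work

Our plants are those of Bonakdarpour and Finkbeiner [1], who classify synthesis without memory by quantifier prefix and shape of the plant. The closest results with memory are the information-fork theorem [6], which builds on Pnueli and Rosner [5], and the linear fragment of HyperLTL [4]. They compare with ours as follows.

- They treat dependencies of outputs on fixed views. Corollary 1 treats all pairwise finite-state comparisons with an idle letter, together with arbitrary required equalities. On fixed views, the boundary is again a linear order of views.
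- They allow arbitrary LTL objectives, whereas we allow safety and reachability. Theorem 6 shows that Büchi objectives cannot be added to our policies. The decidable classes are therefore incomparable.

Berwanger, Kaiser, and Puchala [18] track epistemic models of sets of histories up to homomorphic equivalence. Our configurations are similar, but we do not need a finite quotient. Changing hierarchies of information are studied in [19]. Bollig et al. [20] characterize the $\omega$-regular message adversaries for which two-process LTL synthesis is decidable. Strategies constrained by automaton-definable relations between plays are studied in [21].

The search in Theorem 2 is standard for well-structured transition systems [14]. Lasota [22] conjectured that well-quasi-ordering is also necessary for decidability in Petri nets with homogeneous data. Corollary 1 is a statement of the same kind for a different model, and does not settle that conjecture.

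Both halves of our dichotomy depend on the structure theory of Duron, Mählmann, and Toruńczyk [7] and of Dumas and Lopez [8]. The latter obtain definable paths from a failure of well-quasi-ordering when the clique-width is bounded. Theorem 3 removes that hypothesis by passing from paths to cascades, which suffice for the reduction.

## IX. Conclusion and Future Work

For universal safety policies over a pairwise comparator with an idle letter, controller synthesis with unrestricted memory is decidable exactly when the comparator's labeled snapshots are well-quasi-ordered. On the decidable side, a policy may require any equalities between histories, and a reachability goal may be added.

Several questions remain. Our controllers are computable, but we do not decide whether a finite-state controller exists. We have not classified wild comparators without an idle letter, comparators that read three or more traces at once, or policies restricted to use a comparison with only one polarity. It would also be useful to find subclasses with elementary complexity that include the policies of Section III.
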